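\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\begin{document}

\title{A Short Proof of the Delay--Throughput Tradeoff of Backoff Functions in the Decoupled Saturation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A backoff function $g(k)$ sets the contention window of a packet that has collided $k$ times. Bi and Zhang found a tradeoff in the choice of $g$ for saturated networks, under the mean field decoupling approximation and with no retry limit. Growth slower than every exponential keeps all moments of the medium access delay finite, but drives the steady-state throughput to zero as the network grows. Growth that is at least exponential keeps the limiting throughput positive, but makes some moment infinite. We give a short proof of both statements in the same model, using one power series $M(z)$ whose coefficients are the mean lengths of the backoff stages. At collision probability $p$, the $L^n$ norm of the delay in slots lies between the supremum of the terms of $M(p^{1/n})$ and twice their sum. In a steady state with $N$ nodes, $N\le M(p)<\infty$. Both halves of the tradeoff therefore depend only on whether $M$ has radius of convergence $1$. The proof needs no monotonicity or regularity of $g$. As in the original theorem, the throughput statement assumes that steady states exist for all large $N$.
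\end{abstract}

\section{INTRODUCTION}
Random access protocols resolve collisions by making the colliding nodes wait. After $k$ collisions, a packet draws its waiting time from a window of $W_k=g(k)W_0$ slots. Common choices are exponential backoff (EB), $g(k)=r^k$, sub-exponential backoff (SEB), $g(k)=r^{k^a}$, and polynomial backoff (PB), $g(k)=1+k^b$, where $r>1$, $0<a<1$ and $b>0$.

In the decoupled model of Bianchi \cite{Bianchi}, Bi and Zhang \cite[Theorems 1 and 2]{BZ} showed that exponential growth is the dividing line for both delay and throughput. If $g(k)\in o(r^k)$ for all $r>1$, every delay moment is finite and the throughput vanishes in large networks. If $g(k)\in\Omega(r^k)$ for some $r>1$, both conclusions are reversed. They reach the two theorems by different routes, which raises three questions.
\begin{enumerate}
\item[\textbf{Q1}:] Can the delay moments be estimated without expanding them according to the number of collisions?
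\item[\textbf{Q2}:] Can the limiting throughput be found without first solving the case of EB?
\item[\textbf{Q3}:] Why does one condition govern both quantities, and what happens when $g$ lies in neither growth class?
\end{enumerate}

Earlier work on \textbf{Q1} began with EB. Sakurai and Vu \cite{SV} determined which integer moments are finite, and Cho and Jiang \cite{CJ} treated fractional moments. For general $g$, the proof in \cite{BZ} conditions on the number of collisions and applies the inequalities of Jensen and H\"older. It then splits and estimates the resulting double series.

Regarding \textbf{Q2}, the limit for EB is due to Kwak, Song and Miller \cite{KSM} and to Kumar \emph{et al.} \cite{KAMG}. The proof in \cite{BZ} imports this limit. It transfers it to general $g$ by comparing two fixed point systems, using monotonicity of the fixed point map and monotonicity in the network size. Sun and Dai \cite{SD} also obtained a throughput--delay tradeoff governed by the growth of an increasing window sequence.\footnote{We have not consulted the full text of \cite{SD}. Our comparison of proofs is with \cite{BZ}, which contains the only proof known to us of both theorems in this generality.} The second part of \textbf{Q3} is set aside in \cite[Remark 3]{BZ}, where the two classes are treated as complementary.

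Our contributions, all within the decoupled saturation model without a retry limit, are as follows.
\begin{itemize}
\item[\textbf{C1}:] We prove the delay theorem by one application of the triangle inequality to a sum over backoff stages.
\item[\textbf{C2}:] We derive the throughput theorem, for networks in steady state, from the fact that a slot is successful with probability at most one. This needs no comparison system, no monotonicity of the fixed point and no result about EB.
\item[\textbf{C3}:] Both arguments end at the same radius of convergence. They therefore also classify the functions that lie in neither growth class.
\end{itemize}

The ingredients are familiar. The power series for the mean backoff appears in \cite{KAMG,CJ}, and its convergence is used to bound the collision probability of EB in \cite[Lemma 1]{CJ}. The identity between mean delay and throughput is Little's law, which was applied to this model by Bianchi and Tinnirello \cite{BT}. Bounding a random sum by the triangle inequality is a standard device. What we add is the observation that these facts suffice for the general theorems. Throughput stability here differs from positive recurrence in the queue-free model with Poisson arrivals, which no backoff protocol achieves \cite{GL}.

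Section II sets up the model and Section III lists the results. The two proofs are in Sections IV and V. Section VI gives examples and Section VII concludes. The appendices treat two secondary claims of \cite{BZ}, each of which needs a correction. The main proofs use neither the examples nor the appendices.

\section{System Model and Preliminaries}
We recall the model of \cite{BZ} and express it through one power series.

\subsection{Backoff protocol}
There are $N\ge2$ nodes, each always holding a packet, and there is no retry limit. The windows $W_k=g(k)W_0$ are positive integers that do not depend on $N$. (Non-integer values are rounded up, which affects no growth condition below.) In stage $k$, a packet counts down $B_k$ slots, with $B_k$ uniform on $\{0,\dots,W_k-1\}$, and then spends one slot transmitting. The stage thus lasts $D_k=B_k+1$ slots, where
\begin{equation}\label{stage}
m_k\triangleq E[D_k]=\frac{W_k+1}{2},\qquad 1\le D_k\le 2m_k .
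\end{equation}
Define
\begin{equation}
M(z)=\sum_{k=0}^{\infty}m_kz^k,\qquad z\ge0,
\end{equation}
and let $R$ be its radius of convergence. Since $m_k\ge1$, we have $R\le1$.

Under the decoupling approximation, attempts collide with a common probability $p$, independently of one another and of the counters. Each node transmits in a slot with probability $\tau$. These quantities obey the fixed point equations
\begin{align}
\tau&=\frac{1}{1+(1-p)\sum_{k}p^kE[B_k]}=\frac{1}{(1-p)M(p)},\label{fp1}\\
1-p&=(1-\tau)^{N-1}.\label{fp2}
\end{align}
The second form of (\ref{fp1}) uses $1=(1-p)\sum_kp^k$. A \emph{steady state} is a solution with $0<p<1$. By (\ref{fp2}) it has $0<\tau<1$, so $M(p)<\infty$.

A slot is idle, successful or collided with probabilities
\begin{equation}\label{slots}
P_{idle}=(1-\tau)^N,\qquad P_{succ}=N\tau(1-\tau)^{N-1}
\end{equation}
and $P_{coll}=1-P_{idle}-P_{succ}$. The corresponding durations $T_{idle}$, $T_{succ}$ and $T_{coll}$ are positive constants, with minimum $T_{\min}$ and maximum $T_{\max}$. The throughput is
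\begin{equation}\label{S}
S=\frac{P_{succ}T_{succ}}{P_{idle}T_{idle}+P_{succ}T_{succ}+P_{coll}T_{coll}},
\end{equation}
whose denominator lies in $[T_{\min},T_{\max}]$. We call $g$ \emph{throughput-stable} if $S$ has a positive limit as $N\to\infty$.

\subsection{Medium access delay}
Let $J$ be the number of collisions of a packet. It is independent of the $D_k$, and $\Pr(J\ge k)=p^k$. From reaching the head of its queue until its delivery, the packet spends
\begin{equation}\label{Y}
Y=\sum_{k=0}^{\infty}Z_k,\qquad Z_k\triangleq D_k\mathbf{1}\{J\ge k\},
\end{equation}
slots. In particular, $E[Y]=M(p)$. The medium access delay $X$ is the total duration of these slots, so
\begin{equation}\label{XY}
T_{\min}Y\le X\le T_{\max}Y.
\end{equation}

\subsection{Power law delay and growth rates}
\textbf{Definition 1:} The network has \emph{power law delay} if $E[X^n]=\infty$ for some $n\in\mathbb{N}$.

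\textbf{Remark 1:} This is the property that Theorem 1 of \cite{BZ} establishes; see Remark 1 there and the opening of the proof. That paper also describes power laws as regularly varying tails. Under that literal reading its theorem would be false, as Section VI-B shows. Remark 2 below gives power law bounds on the tail itself.

As usual, $g(k)\in o(r^k)$ means $g(k)/r^k\to0$, and $g(k)\in\Omega(r^k)$ means $\liminf g(k)/r^k>0$. In terms of $R$,
\begin{equation}\label{R}
R=1\iff g(k)\in o(r^k)\ \text{for all } r>1 .
\end{equation}
Indeed, if $R=1$ and $r>1$, then $M(1/r)$ converges and its terms $m_k/r^k$ tend to zero. Conversely, if these terms tend to zero, then $R\ge1/r$. It follows from (\ref{R}) that $R<1$ whenever $g(k)\in\Omega(r^k)$ for some $r>1$.

\section{Main Results}
The following statements hold in the model of Section II.
\begin{itemize}
\item \textbf{Power law delay}: For any $p\in(0,1)$, all delay moments are finite exactly when $R=1$ (Section IV).
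\item \textbf{Throughput stability}: If steady states exist for all large $N$, then $S$ has a limit, which is positive exactly when $R<1$ (Section V).
\item \textbf{Heavy-tailed delay}: For non-decreasing $g$ and any $p\in(0,1)$, the delay is heavy-tailed exactly when $g$ is unbounded (Appendix B).
\end{itemize}
By (\ref{R}), the first two statements contain Theorems 1 and 2 of \cite{BZ}. Together they show that no backoff function in this model has both finite delay moments of all orders and stable throughput.

\section{Analysis of Power Law Delay}
In this section $p\in(0,1)$ is arbitrary, and the fixed point equations are not needed for the proof.

\subsection{Bounds on the delay moments}
Fix a real $n\ge1$, put $z=p^{1/n}$, and write $\|V\|_n=E[V^n]^{1/n}$. Independence gives $\|Z_k\|_n=z^k\|D_k\|_n$, and (\ref{stage}) gives $m_k\le\|D_k\|_n\le2m_k$. The norm of the nonnegative sum (\ref{Y}) is at least the norm of each term. By the triangle inequality, it is at most the sum of these norms. Hence
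\begin{equation}\label{key1}
\boxed{\ \sup_k m_kz^k\ \le\ \|Y\|_n\ \le\ 2\sum_{k=0}^{\infty}m_kz^k .\ }
\end{equation}

\subsection{Condition for power law delay}
\textbf{Theorem 1:} In the model of Section II, let $0<p<1$ and $n\ge1$. Then $E[X^n]$ is finite if $p<R^n$ and infinite if $p>R^n$. Consequently, all delay moments are finite if and only if $g(k)\in o(r^k)$ for all $r>1$. In particular, the network has power law delay if $g(k)\in\Omega(r^k)$ for some $r>1$.

\emph{Proof:} A power series converges inside its radius of convergence and has unbounded terms outside it. So (\ref{key1}) shows that $\|Y\|_n$ is finite for $p^{1/n}<R$ and infinite for $p^{1/n}>R$. By (\ref{XY}), the same holds for $X$. If $R=1$, the first case applies to every $n$. If $R<1$, the second applies to all large $n$. Now use (\ref{R}). \hfill$\blacksquare$

\textbf{Remark 2:} For $g(k)\in\Omega(r^k)$ with $r>1$, the steady-state tail lies between two power laws. Choose $x_0>0$ with $T_{\min}W_k/2\ge x_0r^k$ for all $k$. Given $x\ge x_0$, take $k=\lceil\log_r(x/x_0)\rceil$. The event $\{J\ge k,\ D_k>W_k/2\}$ has probability at least $p^k/2$ and forces $X>x$. Together with Markov's inequality, this gives
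\begin{equation}\label{tail}
\frac p2\Bigl(\frac{x}{x_0}\Bigr)^{-\log_r(1/p)}\le\Pr(X>x)\le\frac{T_{\max}M(p)}{x}.
\end{equation}

\textbf{Remark 3:} If $g(k+1)/g(k)\to\gamma\in[1,\infty)$, then $R=1/\gamma$. Theorem 1 thus recovers the criterion of \cite[Corollary 1]{BZ} whenever $p\gamma^n\ne1$. The case of equality plays no part in the tradeoff and is settled in Appendix A.

\section{Analysis of Throughput Stability}
As in \cite[Theorem 2]{BZ}, the system is now taken to be in steady state. For each large $N$, let $p_N$ be the collision probability of any steady state.

\subsection{Asymptotic collision probability}
Substituting (\ref{fp2}) and then (\ref{fp1}) into (\ref{slots}) gives
\begin{equation}\label{little}
P_{succ}=N\tau(1-p_N)=\frac{N}{M(p_N)} .
\end{equation}
Since $P_{succ}$ is a binomial probability, it is at most one. Hence
\begin{equation}\label{key2}
\boxed{\ N\le M(p_N)<\infty .\ }
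\end{equation}
The right inequality gives $0<p_N\le R$. For any $0\le z<R$, the left inequality gives $p_N>z$ as soon as $N>M(z)$. Therefore
\begin{equation}\label{plim}
\lim_{N\to\infty}p_N=R>0 .
\end{equation}

\subsection{Condition for stable throughput}
Let $\sigma(p)=-(1-p)\ln(1-p)$, with $\sigma(1)=0$. This function is continuous on $[0,1]$ and positive on $(0,1)$.

\textbf{Theorem 2:} In the model of Section II, suppose that a steady state exists for all large $N$. Then $P_{succ}\to\sigma(R)$. If $g(k)\in o(r^k)$ for all $r>1$, then $S\to0$. Otherwise, and in particular if $g(k)\in\Omega(r^k)$ for some $r>1$, the function $g$ is throughput-stable.

\emph{Proof:} By (\ref{fp2}), $\ln(1-p_N)=(N-1)\ln(1-\tau)$. So (\ref{little}) can be written as
\begin{equation}\label{prod}
P_{succ}=\sigma(p_N)\cdot\frac{N}{N-1}\cdot\frac{\tau}{-\ln(1-\tau)} .
\end{equation}
The product of the first two factors tends to $\sigma(R)$ by (\ref{plim}), and the last factor lies in $(0,1)$.

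If $R=1$, it follows that $P_{succ}\to0$, and hence $S\to0$.

If $R<1$, then (\ref{little}) gives $\tau\le1/(N(1-R))\to0$. The last factor of (\ref{prod}) therefore tends to $1$, and $P_{succ}\to\sigma(R)>0$. Also $P_{idle}=(1-\tau)(1-p_N)\to1-R$, so (\ref{S}) has a positive limit. By (\ref{R}), these are the two cases of the theorem. \hfill$\blacksquare$

This completes the proof of the tradeoff.

\section{Examples}
\subsection{Standard backoff functions}
A steady state exists for every $N\ge2$ whenever $R>0$ and $(1-p)M(p)\to\infty$ as $p\uparrow R$. To see this, let $\tau(p)$ be given by (\ref{fp1}). The function $1-p-(1-\tau(p))^{N-1}$ is continuous on $[0,R)$, is positive at $0$, and tends to $-R$ as $p\uparrow R$. So it has a zero in $(0,R)$.

EB meets this condition, since $R=1/r$ and $M(R)=\infty$. Theorem 2 returns the known limit $P_{succ}\to\frac{r-1}{r}\ln\frac{r}{r-1}$ \cite{KSM,KAMG}. SEB and PB have $R=1$, and they meet the condition because $(1-p)M(p)\ge p^km_k$ for every $k$, with $m_k\to\infty$. They have finite delay moments and vanishing throughput. In contrast, $g(k)=2^{k^2}$ has $R=0$ and no steady state, so the hypothesis of Theorem 2 cannot be omitted.

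\subsection{Irregular backoff functions}
Given integers $1=k_1<k_2<\cdots$, put $W_0=1$ and
\begin{equation}
W_k=k+2^{k_i},\qquad k_i\le k<k_{i+1}.
\end{equation}
These windows increase strictly, $R=1/2$ and $M(1/2)=\infty$. Thus steady states exist, some delay moment is infinite, and the throughput is stable.

First take $k_i=i!$. Then $W_k^{1/k}\to1$ along $k=k_{i+1}-1$, so $g(k)\notin\Omega(r^k)$ for every $r>1$. This function lies in neither growth class of \cite{BZ}.

Next take $k_i=2^{i-1}$, so that $g(k)\in\Omega(2^{k/2})$. Fix a steady state and let $k\to\infty$ through the $k_i$. On $\{J<k\}$ we have $Y\le k(k+2^{k/2})$. On $\{J\ge k\}$ we have $Y\ge D_k$, which is uniform on $\{1,\dots,k+2^k\}$. Writing $\overline F(x)=\Pr(X>x)$, we obtain $\overline F(t(3/2)^k)/p^k\to1$ for each fixed $t>0$.

If $\overline F$ were regularly varying, $\overline F(2x)/\overline F(x)$ would have a limit, which would have to be $1$. Then $2^j\overline F(2^j)\to\infty$, contradicting the upper bound in (\ref{tail}). So exponential growth does not imply a regularly varying tail.

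\section{Conclusions}
In the decoupled saturation model without a retry limit, the tradeoff of Bi and Zhang follows from the two estimates (\ref{key1}) and (\ref{key2}). High moments of the delay evaluate $M$ at points $p^{1/n}$ that approach $1$, so they are all finite exactly when $R=1$. Large networks in steady state push the collision probability to $R$, so their throughput survives exactly when $R<1$.

\appendices
\section{The Critical Moment}
\textbf{Proposition 1:} In the model of Section II, for $0<p<1$ and $n\ge1$, the moment $E[X^n]$ is finite if and only if $\sum_kp^kW_k^n<\infty$.

\emph{Proof:} The series equals $E[W_J^n]/(1-p)$. Since $Y\ge D_J$, conditioning on $J$ gives $\|Y\|_n\ge\|W_J\|_n/2$. Counting the stages backwards gives $Y\le\sum_{i\ge0}W_{J-i}\mathbf{1}\{J\ge i\}$. Because $J$ is memoryless, the term with index $i$ has norm $p^{i/n}\|W_J\|_n$. Thus $\|Y\|_n\le\|W_J\|_n/(1-p^{1/n})$, and (\ref{XY}) finishes the proof. \hfill$\blacksquare$

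Corollary 1 of \cite{BZ} asserts that the $n$th moment diverges when $p\gamma^n=1$. Proposition 1 confirms this for EB, but the assertion fails in general. Let $V_k=28\lceil4^k/(k+1)\rceil$. Summing three terms and using $V_k\le7\cdot4^k$ for $k\ge3$ gives $32.1<\sum_kV_k16^{-k}<32.4$. Hence $496/15-\sum_kV_k16^{-k}$ lies in $(0,1)$. Let $d_1,d_2,\dots$ be its digits in base $16$, and put $d_0=0$.

The windows $W_k=V_k+d_k$ increase strictly, have $\gamma=4$, and satisfy $\sum_kW_k16^{-k}=496/15$. It follows that $p=\tau=1/16$ is a steady state for $N=2$. Here $p\gamma^2=1$, yet $p^kW_k^2=O(k^{-2})$, so the second moment is finite.

\section{Heavy Tails of the Delay Distribution}
The delay is \emph{heavy-tailed} if $E[e^{\lambda X}]=\infty$ for every $\lambda>0$.

\textbf{Proposition 2:} In the model of Section II, let $g$ be non-decreasing and $0<p<1$. The delay is heavy-tailed if and only if $g$ is unbounded.

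\emph{Proof:} By (\ref{XY}), it suffices to consider $Y$. Restricting to $\{J\ge k\}$ and applying Jensen's inequality gives, for every $k$,
\begin{equation}
E[e^{\lambda Y}]\ge p^kE\bigl[e^{\lambda(D_0+\cdots+D_k)}\bigr]\ge p^ke^{\lambda(m_0+\cdots+m_k)} .
\end{equation}
If $g$ is unbounded, then $(m_0+\cdots+m_k)/k\to\infty$, and the right side tends to infinity. If instead $W_k\le W$ for all $k$, then $Y\le W(J+1)$, so $E[e^{\lambda Y}]<\infty$ whenever $pe^{\lambda W}<1$. \hfill$\blacksquare$

This recovers the heavy tails found in \cite{BZ} for EB, SEB and PB with $b>1$. For $0<b\le1$, that paper reports a light tail on the basis of a numerical fit. Proposition 2 shows that the tail is heavy in this range as well.

\end{document}
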